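# Which Priors Can Probabilistic Horn Abduction Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Horn abduction, as first formulated, lets rules connect hypotheses and assumes that logically independent hypotheses are probabilistically independent. This paper asks for which priors such a distribution exists. The answer is arithmetic. The number of hypotheses of prior $p$ that $k$ of them can entail is linear in $k$ if $1/p$ is not an integer, exponential if $1/p$ is a prime power, and quadratic otherwise. If $k$ hypotheses entail $dk$, the usable priors have measure at most $4/\sqrt d$, and some prior of size $O((\log d)/d)$ is already unusable. This last bound is optimal up to the logarithm. It also improves exponentially the known lower bound, in terms of density, on real characteristic roots of matroid minors.

## 1 Introduction

Poole [1991] attaches a prior to each possible hypothesis of a Horn theory, and gets the probability of a minimal explanation by multiplication. This rests on his Assumption 2.2, that logical independence implies probabilistic independence. He notes that the assumption restricts which knowledge bases are legal, but does not say which these are.

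Two features of his language make the restriction severe. Hypotheses may entail other hypotheses, and one declaration $assumable(h,p)$ gives the same prior to every instance of $h$. We ask which values of $p$ can then be used. The main contributions are:

- We find, for every $p$, the order of growth of the number of hypotheses that $k$ hypotheses can entail (theorem 3.1). It is linear for $p=0.3$, quadratic for $p=0.1$ and exponential for $p=0.2$.

- We show that, over an infinite population, a predicate whose instances are pairwise but not jointly independent must have a prior of the form $1/q$ with $q$ an integer (theorem 3.3).

- We bound the set of usable priors for any given knowledge base (theorem 4.2 and corollary 4.3). For hypotheses about which objects are alike, we find the first failure to within a constant factor (theorem 4.5).

The last results are also new for matroids. A simple matroid with $d$ elements per unit of rank has a minor with a real characteristic root of size $\Omega(d/\log d)$. The best earlier bound that we know is $(\log d)^{1/6-o(1)}$ (section 5).

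## 2 Coherent Abductive Schemes

### 2.1 Coherence

An abductive scheme $\langle F,H\rangle$ consists of a consistent set $F$ of Horn clauses, possibly with head $false$, and a countable set $H$ of ground atoms, the hypotheses. Each $h\in H$ has a prior $0<P(h)<1$.

A set $D\subseteq H$ **entails** $h$ if $F\cup D\models h$, and is **consistent** if $F\cup D\not\models false$. A finite set is **logically independent** if it is consistent and no member is entailed by the others. This is equivalent to Poole's Definition 2.3.

**Definition 2.1** A scheme is **coherent** if there is a random set $X\subseteq H$ (the true hypotheses) such that

- almost surely, $X$ is consistent and contains every hypothesis it entails;
- $P(h\in X)=P(h)$ for each $h\in H$;
- $P(D\subseteq X)=\prod_{h\in D}P(h)$ for each logically independent $D$.

We write $P(D)$ for $P(D\subseteq X)$. For finite $D$ this number is determined by the scheme. It is zero if $D$ is inconsistent. Otherwise, any minimal $B\subseteq D$ that entails all of $D$ is logically independent, and $P(D)=P(B)$. What can fail is the existence of a distribution with these values.

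**Example 2.2** Consider the following knowledge base about keys and locks.

```
assumable( opens(K,L), p ).
opens(K,L) <- opens(K,L1), opens(K1,L1), opens(K1,L).
```

The hypotheses are the edges of a complete bipartite graph. A set of edges entails those edges whose ends it connects, so the logically independent sets are the forests.

If $p=1/q$ for an integer $q$, the scheme is coherent. Give each key and each lock one of $q$ patterns, uniformly and independently, and let a key open the locks with its pattern.

If $p=0.4$, it is incoherent already with three keys and three locks. By inclusion–exclusion, the probability that $opens(1,1)$ and $opens(2,2)$ hold and the other seven hypotheses fail would be
$$p^2(1-p)(1-2p)(1-3p)=-0.00384.$$

To measure how much a theory can deduce, we count consequences while excluding duplicates.

**Definition 2.3** A **$(k,n)$-entailment** is a pair $(D,E)$ of sets of hypotheses such that $D$ is consistent, $|D|\le k$, $|E|=n$, any two members of $E$ are logically independent, and $D$ entails every member of $E$. It is **at prior $p$** if every member of $D\cup E$ has prior $p$.

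Nothing is assumed about the rest of the scheme. It may have other priors, integrity constraints and function symbols.

### 2.2 The matroid of a prior

We use standard matroid terminology [Oxley, 2011], writing $r$ for rank and $\mathrm{cl}$ for closure. We identify a graph with its cycle matroid. Logical independence in a Horn theory need not define a matroid, but coherence forces it to.

**Lemma 2.4** *In a coherent scheme, let $E$ be a finite consistent set of hypotheses, all with prior $p$. The logically independent subsets of $E$ are the independent sets of a matroid, and $P(A)=p^{r(A)}$ for all $A\subseteq E$.*

All lemmata are proved in appendix A.

We say that a matroid $M$ on $E$ **carries** $p\in(0,1)$ if there is a random $X\subseteq E$ with $P(A\subseteq X)=p^{r(A)}$ for all $A\subseteq E$. Define
$$f_M(p)=\sum_{A\subseteq E}(-1)^{|A|}p^{r(A)}=p^{r(E)}\chi_M(1/p),$$
where $\chi_M$ is the characteristic polynomial. The polynomial $f_M$ is zero if $M$ has a loop, and is unchanged by deleting one of two parallel elements. If $x$ is not a loop, then $f_M=f_{M\setminus x}-p\,f_{M/x}$.

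The **scheme of** a loopless matroid has the elements as hypotheses. For each circuit $C$ and each $x\in C$, it has a rule deriving $x$ from the rest of $C$.

**Lemma 2.5** *A matroid $M$ on $E$ carries $p$ if and only if $f_N(p)\ge0$ for every minor $N$ of $M$. In that case*
$$0\le f_M(p)\le f_{M|T}(p)\le 1\quad\text{for all }T\subseteq E,$$
*and, if $M$ is loopless, its scheme is coherent with all priors equal to $p$.*

## 3 Counting consequences

Let $g_p(k)$ be the supremum of those $n$ for which some coherent scheme has a $(k,n)$-entailment at prior $p$.

**Theorem 3.1** *Let $q=1/p$. There is a constant $c$, depending only on $p$, such that for all $k\ge1$:*

1. *if $q$ is not an integer, then $k\le g_p(k)\le ck$;*
2. *if $q$ is an integer but not a prime power, then $\binom{k+1}{2}\le g_p(k)\le ck^2$;*
3. *if $q$ is a prime power, then $g_p(k)=(q^k-1)/(q-1)$.*

We use two published results. For a minor-closed class of matroids, let $g(k)$ be the largest size of a simple member of rank at most $k$.

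- The Growth Rate Theorem [Geelen *et al.*, 2009] says that if the class omits some line $U_{2,m}$, then one of three cases holds. Either $g(k)=O(k)$; or $g(k)=O(k^2)$ and the class contains all graphic matroids; or, for some prime power $s$, $g(k)=O(s^k)$ and the class contains all $GF(s)$-representable matroids.

- If the class omits $U_{2,q+2}$, where $q\ge2$ is an integer, then $g(k)\le(q^k-1)/(q-1)$ [Kung, 1993].

**Proof:** By lemma 2.5, the matroids that carry $p$ form a minor-closed class. We first show that its function $g$ is $g_p$. Given a $(k,n)$-entailment $(D,E)$ at prior $p$ in a coherent scheme, lemma 2.4 gives a simple matroid on $E$ that carries $p$. Its rank is at most $k$, because
$$p^{r(E)}=P(E)\ge P(D)\ge p^k. \tag{1}$$
Conversely, the scheme of a simple matroid that carries $p$ is coherent, and any basis entails all the elements.

For the line $U_{2,m}$, the complete graph $K_{m+1}$ and the projective geometry of rank $m$ over $GF(s)$, the polynomials $f$ are respectively
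$$(1-p)(1-(m-1)p),\qquad \prod_{i=1}^{m}(1-ip),\qquad \prod_{i=0}^{m-1}(1-s^ip).$$
By the first formula, the class omits every line with more than $q+1$ points.

Suppose $q$ is not an integer. The second formula is negative for $m=\lceil q\rceil$, so the class omits a graphic matroid. Graphic matroids are representable over every field, so only the linear case remains. Free matroids give the lower bound.

Suppose $q$ is an integer but not a prime power. For each prime power $s$ there is a $j\ge0$ with $s^j<q<s^{j+1}$, and the third formula is negative for $m=j+2$. This excludes the exponential case. For the lower bound, colour the vertices of $K_{k+1}$ uniformly and independently with $q$ colours, and let $X$ be the set of edges whose ends agree.

Suppose $q$ is a prime power. Kung's theorem gives the upper bound. It is attained by the projective geometry of rank $k$ over $GF(q)$, where $X$ is the set of points at which a uniformly random linear functional vanishes. □

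### 3.1 Hypotheses with variables

Suppose a scheme has the declaration $assumable(h(X_1,\dots,X_a),p)$, and its language has an infinite set $U$ of constants that do not occur in $F$. Call $h(c_1,\dots,c_a)$ a **proper instance** if the $c_i$ are distinct members of $U$. Its **support** is $\{c_1,\dots,c_a\}$.

We say $h$ is **pairwise free** if any two proper instances with different supports are logically independent. It is **free** if every finite set of proper instances with pairwise different supports is logically independent.

**Lemma 3.2** *If the scheme is coherent, $h$ is pairwise free and $g_p(k)=O(k)$, then $h$ is free.*

Together with theorem 3.1 this gives:

**Theorem 3.3** *In a coherent scheme, if $h$ is pairwise free but not free, then its prior is $1/q$ for some integer $q\ge2$.*

This holds whether the dependence comes from rules or from integrity constraints. Example 2.2 shows that every such $q$ occurs.

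## 4 Varying the prior

We now fix the rules and ask how much freedom remains in choosing $p$. This section does not use the Growth Rate Theorem.

### 4.1 General knowledge bases

For a loopless matroid of rank $r$, write
$$f_M(p)=\sum_{m=0}^{r}(-1)^m w_m p^m .$$
The $w_m$ are positive integers. Wherever $M$ carries $p$, this polynomial lies in $[0,1]$. The following lemma shows that dense rules make its coefficients too large for that to happen often.

**Lemma 4.1** *Let $M$ be simple, with rank $r\ge1$ and $n=dr$ elements. Suppose $|A|\le d\,r(A)$ for every set $A$ of elements. Then*

*(a) $w_r\ge d^{r/2}$;*

*(b) $m!\,w_m\ge(n/e^3)^m$, where $t=\lfloor2\ln d\rfloor+1$ and $m=\lfloor r/(2t)\rfloor+1$.*

We combine this with two classical facts about a real polynomial $\phi$ of degree $r\ge1$.

- If $\phi$ has leading coefficient $\alpha$, then $\{x\in\mathbb R:|\phi(x)|\le1\}$ has Lebesgue measure at most $4|\alpha|^{-1/r}$ [Pólya, 1928].

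- If $|\phi|\le1$ on $[-1,1]$ and $1\le m\le r$, then $|\phi^{(m)}|\le\prod_{i=0}^{m-1}\frac{r^2-i^2}{2i+1}$ on $[-1,1]$ [Markov, 1916].

The last product is at most $r^{2m}/m!\le(er^2/m)^m$. So if $M$ carries every $p<p_0$, then rescaling to $[0,p_0]$ gives
$$m!\,w_m=|f_M^{(m)}(0)|\le\left(\frac{2er^2}{m\,p_0}\right)^m. \tag{2}$$

**Theorem 4.2** *Let $M$ be a simple matroid with rank $r\ge1$ and at least $dr$ elements, where $d\ge1$.*

*(a) The set of priors that $M$ carries has measure at most $4/\sqrt d$.*

*(b) If $M$ carries every $p\in(0,p_0)$, then $p_0\le 440\,(1+\ln d)/d$.*

**Proof:** Replace $M$ by its restriction to a nonempty set $A$ that maximises $|A|/r(A)$, and replace $d$ by this maximum. No carried prior is lost, and both bounds decrease as $d$ grows. So we may assume that lemma 4.1 applies.

By Pólya's theorem, the measure is at most $4w_r^{-1/r}\le4/\sqrt d$.

For (b), take $t$ and $m$ from the lemma. Inequality (2) gives $dr/e^3\le2er^2/(mp_0)$. Since $r/m<2t\le4(1+\ln d)$,
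$$p_0\le\frac{2e^4r}{md}\le\frac{8e^4(1+\ln d)}{d},$$
and $8e^4<440$. □

**Corollary 4.3** *Let $(D,E)$ be a $(k,n)$-entailment with $d=n/k\ge1$. Call $p$ usable if some assignment of priors, equal to $p$ on $D\cup E$, makes the scheme coherent. The usable priors lie in a set of measure at most $4/\sqrt d$. If every $p\in(0,p_0)$ is usable, then $p_0\le440(1+\ln d)/d$.*

**Proof:** If any prior is usable, lemma 2.4 gives a simple matroid on $E$, of rank at most $k$ by (1). It is defined by logical independence alone, so the same matroid carries every usable prior. □

The line $U_{2,n}$ has $d=n/2$ and carries every $p<1/(n-1)$. Thus neither bound can be reduced below $1/(2d)$.

### 4.2 Hypotheses about likeness

Let the vertices of a graph $G$ be objects, and let each edge be the hypothesis that its ends are of the same kind. Transitivity says that each edge of a cycle follows from the others, which gives the scheme of $G$. Example 2.2 is equivalent to a scheme of this form. Here the logarithm can be removed, and the bound is tight for every graph.

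Let $G$ be simple with at least one edge. Define $\delta(G)$ as the largest ratio of edges to rank among the simple minors of $G$ that have an edge.

**Lemma 4.4** *A simple graph with $v$ vertices and minimum degree at least $\delta>0$ has $w_m\ge(\delta/2)^m$ for $m=\lceil v/2\rceil$.*

**Theorem 4.5** *The graph $G$ carries every $p\le1/(2\delta(G))$. If it carries every $p\in(0,p_0)$, then $p_0\le120/\delta(G)$.*

The first statement is due to Oxley [1978], Woodall [1997] and Thomassen [1997]. We include a short proof of it. The second is the new converse.

**Proof:** Put $\delta=\delta(G)$ and let $p\le1/(2\delta)$. We show $f_N(p)\ge0$ for every minor $N$, by induction on the number of edges. We may assume that $N$ is simple, has an edge, and has no isolated vertex.

Some vertex $u$ has degree $j\le2\delta$. Let $x_1,\dots,x_j$ be its edges, and let $N_i=N\setminus\{x_{i+1},\dots,x_j\}$. By induction $N_i/x_i$ carries $p$, and it has $N_0$ as a restriction. So by lemma 2.5,
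$$f_N(p)=f_{N_0}(p)-p\sum_{i=1}^{j}f_{N_i/x_i}(p)\ge(1-jp)f_{N_0}(p)\ge0.$$

For the converse, take a connected simple minor that attains $\delta$, with $v$ vertices and rank $r=v-1$. Deleting a vertex leaves at most $\delta(v-2)$ edges, so every degree is at least $\delta$. With $m=\lceil v/2\rceil$, lemma 4.4 and (2) give
$$(\delta/2)^m\le w_m\le\left(\frac{2e^2r^2}{m^2p_0}\right)^m\le\left(\frac{8e^2}{p_0}\right)^m.$$
Hence $p_0\le16e^2/\delta<120/\delta$. □

### 4.3 Real roots

Let $\rho(M)$ be the largest real root of $\chi_N$ over all loopless minors $N$ of $M$. These polynomials are monic, so $M$ carries every $p<1/\rho(M)$. Theorems 4.2 and 4.5 therefore give:

**Corollary 4.6** *A simple matroid $M$ with rank $r\ge1$ and $dr$ elements has*
$$\rho(M)\ge\frac{d}{440\,(1+\ln d)}.$$
*A simple graph $G$ with at least one edge has $\rho(G)\ge\delta(G)/120$.*

## 5 Comparison with Other Work

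Poole [1993] later restricted the language, so that hypotheses come in disjoint groups and are never heads of rules. The question studied here does not arise in that language. Nor do our results affect his representation of Bayesian networks, in which no hypothesis is derived from others.

The closest probabilistic work is by Shearer [1985] and Scott and Sokal [2005]. In our terms, they settle coherence when every clause has the form $false\leftarrow h_1\wedge h_2$. Lemma 2.5 is the same inclusion–exclusion argument applied to implications. With Shearer's constraints, lowering the priors preserves coherence. With implications it need not, as example 2.2 shows for $p=1/2$ and $p=0.4$.

The Horn theories of matroids are studied, without probabilities, by Bérczi *et al.* [2023]. Lemma 2.4 resembles the way matroids arise from ideal secret sharing [Brickell and Davenport, 1991]. Random colourings and random functionals are the classical interpretations of $\chi_M$ [Crapo and Rota, 1970]. The upper bounds in theorem 3.1 rest on the two cited extremal theorems. What is new there is the reduction to them, and the identification of the case that each prior falls in.

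Earlier work on real roots in minor-closed classes mostly seeks upper bounds; see [Chun *et al.*, 2017]. The lower bounds in terms of density that we know come from finding a long line or a large complete graph as a minor.

- For large $t$, a simple matroid with no $U_{2,\ell+2}$ or $K_t$ minor has $d\le\ell^{(\ell-1)^2t^4\ln t}$ [Nelson *et al.*, 2023]. This gives $\rho\ge(\ln d)^{1/6-o(1)}$. The same paper constructs binary matroids with no $K_t$ minor and with $d$ exponential in $t$, so that route cannot give more than $O(\ln d)$. Corollary 4.6 gives $\Omega(d/\ln d)$, and lines show that no bound above $2d$ is possible.

- For graphs, the theorem of Kostochka [1984] and Thomason [1984] gives $\rho=\Omega(\delta/\sqrt{\ln\delta})$, and complete minors can give no more. Corollary 4.6 gives $\Omega(\delta)$. The Oxley–Woodall–Thomassen bound $\rho\le2\delta$ is therefore tight up to an absolute constant for every graph, and so for every minor-closed class of graphs.

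Applying Markov's inequalities to a probability that is a polynomial in a parameter is the polynomial method of query complexity [Nisan and Szegedy, 1994; Beals *et al.*, 2001]. The main new ingredient is lemma 4.1. In its proof, inequality (3) is folklore (cf. [Björner and Ziegler, 1991]). The random vertex order in lemma 4.4 is familiar from counting acyclic orientations [Goddard *et al.*, 1993]. Lemma 3.2 uses the standard Cauchy–Schwarz argument of hypergraph quasirandomness [Gowers, 2007].

## 6 Conclusion

Assuming that logic accounts for all dependence among hypotheses constrains the numbers as well as the rules. Rules with superlinearly many consequences force the prior to be the reciprocal of an integer. Superquadratically many force it to be the reciprocal of a prime power.

Some gaps remain. We do not know whether the logarithm in theorem 4.2(b) is needed, or where between $1/2$ and $1$ the true exponent in theorem 4.2(a) lies. We have not found the best constants in the first two cases of theorem 3.1. For general schemes with several priors and integrity constraints, our conditions are necessary but are not a complete test of coherence.

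## A Proofs of Lemmata

**Lemma 2.4** *(A common prior defines a matroid.)*

**Proof:** For $A\subseteq E$, let $B$ be a minimal subset of $A$ that entails all of $A$. Then $B$ is logically independent and $P(A)=P(B)=p^{|B|}$. So $r(A)=\log_pP(A)$ is an integer with $r(A)\le|A|$, and equality holds exactly when $A$ is logically independent.

We check Whitney's local axioms for a rank function.

- $r(\emptyset)=0$.
- $r(A)\le r(A\cup\{x\})=r(B\cup\{x\})\le|B|+1=r(A)+1$.
- If $r(A\cup\{x\})=r(A\cup\{y\})=r(A)$, then $x$ and $y$ each have probability one given $A$. So does their conjunction, and thus $r(A\cup\{x,y\})=r(A)$.

Hence $r$ is the rank function of a matroid with the stated independent sets. □

**Lemma 2.5** *(Carrying a prior is nonnegativity on minors.)*

**Proof:** For disjoint $C,T\subseteq E$,
$$\sum_{A\subseteq T}(-1)^{|A|}p^{r(C\cup A)}=p^{r(C)}f_{(M/C)|T}(p).$$
If $M$ carries $p$, the left side is $P(C\subseteq X,\ X\cap T=\emptyset)$. So every minor has $f_N(p)\ge0$. Taking $C=\emptyset$ gives $f_{M|T}(p)=P(X\cap T=\emptyset)$, and the stated inequalities follow.

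Conversely, suppose all the $f_N(p)$ are nonnegative. Let $\mu(C)\ge0$ be the displayed quantity for $T=E\setminus C$. Möbius inversion gives $\sum_{C\supseteq A}\mu(C)=p^{r(A)}$ for every $A$, including $A=\emptyset$. So $\mu$ is the required distribution.

In the scheme of $M$, a set entails exactly its closure, so logical independence is independence in $M$. If $x\in\mathrm{cl}(A)$ then $P(A\cup\{x\})=P(A)$. Thus $X$ is almost surely closed, and the scheme is coherent. □

**Lemma 3.2** *(With linear growth, pairwise free implies free.)*

**Proof:** Let $V_1,V_2,\dots$ be disjoint subsets of $U$, each of size $N$. A *box* is a choice of $u_i^0,u_i^1\in V_i$ for each $i\le a$. Its corners are the $2^a$ tuples $(u_1^{\omega_1},\dots,u_a^{\omega_a})$ with $\omega\in\{0,1\}^a$. It is *degenerate* if $u_i^0=u_i^1$ for some $i$. At most a fraction $a/N$ of the boxes are degenerate.

For a real function $Y$ on $V_1\times\dots\times V_a$, let $\beta(Y)$ be the average, over all boxes, of the product of $Y$ at the corners. Suppose $|Z_i|\le1$ and $Z_i$ does not depend on the $i$-th coordinate. Applying Cauchy–Schwarz once for each coordinate gives the box inequality
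$$|\mathrm{avg}(YZ_1\cdots Z_a)|^{2^a}\le\beta(Y).$$

Permutations of $U$ preserve entailment and consistency. By the remark after definition 2.1, they also preserve the joint distribution of the proper instances.

First we show that the corners of a nondegenerate box are independent. Let $g_p(k)\le ck$. The expected number of true instances of $h$ on $V_1\times\dots\times V_a$ is $pN^a$, so some consistent set $E$ of these instances has at least $pN^a$ members. Any two of them are logically independent.

Let $B$ be a minimal subset of $E$ that entails all of $E$. Then $B$ is logically independent, and $|B|\ge pN^a/c$. Apply the box inequality to the indicator of $B$, with all $Z_i=1$. At least a fraction $(p/c)^{2^a}$ of the boxes have all their corners in $B$, and for large $N$ one of these is nondegenerate. Its corners are logically independent, and hence probabilistically independent. By symmetry the same holds for every nondegenerate box, for every $N$.

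Now let $Y(v_1,\dots,v_a)=\mathbf 1[h(v_1,\dots,v_a)\in X]-p$. A nondegenerate box contributes zero to $\mathbb E\,\beta(Y)$, so $\mathbb E\,\beta(Y)\le a/N$.

Let $h_1,\dots,h_l$ be proper instances with pairwise different supports, where $l\ge1$. Let $c_1,\dots,c_s$ be their constants, numbered so that $h_1=h(c_1,\dots,c_a)$. Put
$$\theta=\mathbb E\prod_{j=1}^{l}\big(\mathbf 1[h_j\in X]-p\big).$$
By symmetry, $\theta$ is unchanged if we replace each $c_i$ by $v_i\in V_i$ and average over all choices.

Fix $X$ and $v_{a+1},\dots,v_s$. The first factor is $Y$. Every other factor is bounded by one and omits at least one of $v_1,\dots,v_a$. The box inequality and Jensen's inequality therefore give
$$|\theta|^{2^a}\le\mathbb E\,\beta(Y)\le a/N.$$
As $N$ is arbitrary, $\theta=0$.

This holds for every nonempty subset of $\{h_1,\dots,h_l\}$. Writing each indicator as $p$ plus its centred version, we get $P(\{h_1,\dots,h_l\})=p^l$. The set is therefore consistent, and by lemma 2.4 it is logically independent. □

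The remaining proofs use the broken circuit theorem [Whitney, 1932; Rota, 1964]. Fix a linear order on a loopless matroid. An independent set $S$ is **NBC** if no $x\in\mathrm{cl}(S)\setminus S$ is the first element of the unique circuit in $S\cup\{x\}$. The theorem says that, whatever the order, $w_m$ is the number of NBC sets of size $m$.

**Lemma 4.1** *(Dense matroids have large coefficients.)*

**Proof:** We derive two lower bounds on the number of NBC sets, and then apply them to a random basis.

*Layers.* Let $A$ be a flat. For $x\notin A$, put $[x]_A=\mathrm{cl}(A\cup\{x\})\setminus A$. These *$A$-classes* partition the elements outside $A$.

Let $S=\{b_1,\dots,b_m\}$ be *independent over $A$*, meaning that $r(A\cup S)=r(A)+m$. Define the layers
$$L_i=\mathrm{cl}(A\cup\{b_1,\dots,b_i\})\setminus\mathrm{cl}(A\cup\{b_1,\dots,b_{i-1}\}).$$
They are disjoint, each is a union of $A$-classes, and $[b_i]_A\subseteq L_i$.

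Take $x\in\mathrm{cl}(S)\setminus S$. Let $C$ be the circuit in $S\cup\{x\}$, and let $i$ be the largest index with $b_i\in C$. Then:

1. $C$ contains some $b_l$ with $l<i$. This is because $M$ is simple, so $|C|\ge3$.
2. $x\in L_i$. Otherwise $x$, and hence $b_i$, would lie in $\mathrm{cl}(A\cup\{b_1,\dots,b_{i-1}\})$.
3. $x\notin[b_i]_A$. Otherwise $b_l$ would lie in $\mathrm{cl}(A\cup(S\setminus\{b_l\}))$.

*First bound.* Take $A=\emptyset$ and the layers $L_1,\dots,L_r$ of any ordered basis. Order the elements layer by layer, starting with $L_1$. Every choice of one element from each layer is a basis with the same layers, and it is NBC by facts 1 and 2. Hence
$$\prod_{i=1}^{r}|L_i|\le w_r. \tag{3}$$

*Second bound.* Fix any flat $A$, and give the elements outside it independent uniform labels in $[0,1]$. Order the elements so that each $A$-class is consecutive, the classes appear in order of their smallest labels, and $A$ comes last.

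Let $b_1,\dots,b_m$ be independent over $A$. The class $[b_i]_A$ is the first class of $L_i$ with probability $|[b_i]_A|/|L_i|$. These $m$ events are independent, since the layers are disjoint. If they all occur, facts 2 and 3 show that each $x\in\mathrm{cl}(S)\setminus S$ is preceded by an element of its circuit, so $S$ is NBC.

The expected number of NBC sets of size $m$ is $w_m$, and each set has $m!$ orderings. Summing over the sequences that are independent over $A$,
$$m!\,w_m\ge\sum_{(b_1,\dots,b_m)}\ \prod_{i=1}^{m}\frac{|[b_i]_A|}{|L_i|}. \tag{4}$$

*A random basis.* Let $(b_1,\dots,b_r)$ be a uniformly random ordered basis. Its distribution is invariant under permuting the positions. Put $A_j=\mathrm{cl}\{b_1,\dots,b_j\}$ and $L_i=A_i\setminus A_{i-1}$. Define
$$\eta_i=\mathrm{Ent}(b_i\mid b_1,\dots,b_{i-1}),\qquad\lambda_i=\mathbb E\ln|L_i|,$$
where $\mathrm{Ent}$ is Shannon entropy with natural logarithms.

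A flat of rank $j$ has at most $dj$ elements, so at least $d(r-j)$ elements lie outside it. There are thus at least $d^rr!$ ordered bases, and
$$\sum_{i=1}^{r}\eta_i\ge\ln(d^rr!)\ge r\ln n-r. \tag{5}$$
Conditioning reduces entropy, so by symmetry $\ln n\ge\eta_1\ge\dots\ge\eta_r$.

For $i>j$, symmetry gives $\mathbb E\ln|[b_i]_{A_j}|=\lambda_{j+1}$. Since $[b_i]_{A_j}\subseteq L_i$, we have $0=\lambda_1\le\dots\le\lambda_r$. The layer sizes sum to $dr$, so concavity of the logarithm gives $\sum_i\lambda_i\le r\ln d$.

The sequences $\ln n-\eta_i$ and $\lambda_i$ are thus nonnegative and nondecreasing, with sums at most $r$ and $r\ln d$. If $i\le r/2+1$, at least $r/2$ indices are $i$ or larger. Therefore
$$\eta_i\ge\ln n-2\quad\text{and}\quad\lambda_i\le2\ln d\qquad\text{for }i\le r/2+1. \tag{6}$$

For a random variable $Z$ on a finite set and a positive function $\psi$ on that set, Jensen's inequality gives
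$$\ln\sum_z\psi(z)\ge\mathrm{Ent}(Z)+\mathbb E\ln\psi(Z).$$
Let $j\ge0$ and $j+m\le r$, and condition on $b_1,\dots,b_j$. Apply this inequality to (4), with $A=A_j$ and $Z=(b_{j+1},\dots,b_{j+m})$. Averaging over $b_1,\dots,b_j$ gives
$$\ln(m!\,w_m)\ge\sum_{i=j+1}^{j+m}\big(\eta_i+\lambda_{j+1}-\lambda_i\big). \tag{7}$$

*Part (a).* Take $j=0$ and $m=r$ in (7). By (3), $\sum_i\lambda_i\le\ln w_r$. Using (5),
$$\ln(r!\,w_r)\ge\ln(d^rr!)-\ln w_r,$$
so $w_r^2\ge d^r$.

*Part (b).* Put $s=m-1=\lfloor r/(2t)\rfloor$. Then $ts+1\le r/2+1$, so (6) gives $\lambda_{ts+1}-\lambda_1\le2\ln d<t$. Hence some $j\in\{0,s,\dots,(t-1)s\}$ has $\lambda_{j+m}-\lambda_{j+1}\le1$. For this $j$, every term in (7) is at least $\ln n-3$, by (6) and the monotonicity of $\lambda$. Thus $m!\,w_m\ge(n/e^3)^m$. □

**Lemma 4.4** *(Graphs of large minimum degree have large coefficients.)*

**Proof:** Given an order on the vertices, call an edge a *back edge* of its later end. In a uniformly random order, the number of back edges of $u$ is uniform on $\{0,\dots,\deg u\}$. It is therefore at least $\delta/2$ with probability at least $1/2$. So we can fix an order, and $m=\lceil v/2\rceil$ vertices that each have at least $\delta/2$ back edges.

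Order the edges by their later ends, breaking ties arbitrarily. Form $S$ by choosing one back edge of each of these $m$ vertices. There are at least $(\delta/2)^m$ such sets.

Every cycle contains two back edges of its last vertex, so $S$ is a forest. If $S\cup\{x\}$ contains a cycle, then $x$ is one of those two edges. The cycle has length at least three, so it has an edge that avoids its last vertex, and that edge precedes $x$. Hence $S$ is NBC. □
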